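# When Can Back-propagated Curvature Be Kept Real?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature Propagation (CP) estimates a Hessian by the outer product of a random vector $S$ with itself. This vector is generally complex, even for a convex function, and the true variance then exceeds the value that makes CP attractive. We ask which convex functions have small computational graphs on which $S$ is real, and show that the answer depends on the nonlinearity. With convex nonlinearities, such as the square or softplus, a smooth convex function and its Hessian can be approximated by polynomial-size graphs of this kind if and only if the function can be approximated by polynomial-size linear programs. If a nonlinearity with an inflection point, such as tanh, is also allowed, then every smooth convex function computable in polynomial time has such graphs. We give a convex polynomial on which the two cases are exponentially far apart.

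## 1. Introduction

The diagonal of a Hessian is needed in preconditioning and in score matching, and it is expensive to compute. Martens, Sutskever and Swersky (2012) showed that one reverse sweep, with noise injected at each node, produces a vector $S$ with $\mathbb E[SS^\top]=H$. Their Theorem 4.1 gives $S_j^2$ the variance $2H_{jj}^2$, whichever graph computes the function.

That calculation squares complex numbers without conjugating them. The sweep takes a square root of the local curvature at every node, and this curvature can be negative even when $H$ is positive definite. As we will see, for a convex function the stated variance is attained exactly when $S$ is real. The $T/U$ variant of CP uses real arithmetic but does not carry this guarantee.

Since one function has many graphs, it is natural to try to repair the graph. *Given a convex function with a small graph, is there another small graph on which $S$ is real at every input?*

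In this paper we answer the question up to polynomial factors. Exact rewriting can be impossible at any size, so we allow a small error in the function and its first two derivatives. For convex nonlinearities, the size required turns out to be the size of the smallest linear program for the function, known as its extension complexity. This quantity was known to give lower bounds for input-convex networks (Hertrich and Loho, 2024). Our graphs have no sign constraints on their weights, and for them it gives both a lower and an upper bound. A single inflection point in the nonlinearity removes the obstruction entirely.

## 2. Real graphs

### 2.1. Setting and notation

A *graph* of size $s$ with input $x\in\mathbb R^n$ computes

$$y_i=\phi_i(u_i)\quad(1\le i\le s),\qquad g(x)=o(x,y).$$

Here $u_i$ is an affine function of $x,y_1,\dots,y_{i-1}$, the output $o$ is affine, and $\phi_i$ is real-analytic on an open interval containing the range of $u_i$. The weights of the affine functions are arbitrary real numbers. Unless stated otherwise, inputs range over $K=[-1,1]^n$.

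In a *squaring graph* every $\phi_i$ is the square. These graphs simulate arithmetic circuits, since $4ab=(a+b)^2-(a-b)^2$. In a *$\sigma$-graph* each $\phi_i$ is either the square or a fixed function $\sigma$, analytic on $\mathbb R$.

The *adjoint* $d_i(x)$ is the derivative of the output with respect to $y_i$, as computed by back-propagation. The local curvature is $M_i=d_i\,\phi_i''(u_i)$. Unrolling the recursions of Martens et al. gives

$$H=\sum_i M_i\,\nabla u_i\nabla u_i^\top,\qquad S=\sum_i\sqrt{M_i}\,v_i\nabla u_i,\tag{1}$$

where we take the $v_i$ to be independent standard Gaussians.

We call a graph **real** if $M_i\ge0$ for every node and every input. A real graph computes a convex function. Nothing is gained by asking only that $S$ be real. In that case a node with $M_i<0$ somewhere has $\nabla u_i=0$ on an open set, so $u_i$ is constant. Replacing $\phi_i$ by its tangent line then removes the node without changing any other value or adjoint.

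### 2.2. Covariance analysis

Split the sum for $H$ in (1) by the sign of $M_i$, so that $H=H_+-H_-$ with $H_\pm\succeq0$.

**Proposition 2.1.** *For every vector $w$,*

$$\operatorname{Var}\left[\operatorname{Re}\,(w^\top S)^2\right]=2(w^\top H_+w)^2+2(w^\top H_-w)^2 .$$

*If $H\succeq0$, then $\operatorname{Var}[\operatorname{Re}S_j^2]=2H_{jj}^2$ holds for all $j$ if and only if $S$ is real.*

All proofs are given in the appendix.

## 3. An exact rewriting?

One might hope to make a graph real without changing its function. This already fails in two variables.

**Proposition 3.1.** *Let $f(x)=x_1^2/x_2$ on $[1,2]^2$, which is convex and has $x^\top Hx=0$. For every graph computing $f$ there is an input $x$ at which $\operatorname{Re}\,(x^\top S)^2$ has positive variance. In particular, no real graph computes $f$.*

The reason is a global version of (1), which we will use again in Section 5.

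**Lemma 3.2.** *Let $u_i,d_i$ be the values at an input $x$. For any pair $(x',y')$, consistent with the graph or not, put $u_i'=u_i(x',y')$. Then*

$$o(x',y')-g(x)-\nabla g(x)^\top(x'-x)=\sum_i d_i\left[y_i'-\phi_i(u_i)-\phi_i'(u_i)(u_i'-u_i)\right].\tag{2}$$

## 4. Constructing real graphs

### 4.1. Measures of size

Call $f$ *smooth* if it is convex and $C^3$ on $2K$, with its values and its partial derivatives of order at most three bounded by $1$. Polynomial bounds reduce to this case by scaling. The $C^2$ distance between two functions is the largest difference in a value or in a partial derivative of order at most two. We compare three quantities.

- $R_\sigma(f,\epsilon)$ is the least size of a real $\sigma$-graph within $\epsilon$ of $f$ in $C^2(K)$. We write $R_{\rm sq}$ for squaring graphs.
- $\mathrm{xc}(f,\epsilon)$ is the least number of facets of a polytope $Q$ with affine maps $X,T$ such that $X(Q)=K$ and $\min\{T(z):z\in Q,\ X(z)=x\}$ is within $\epsilon$ of $f(x)$ for all $x\in K$.
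- $\mathrm{cc}(f,\epsilon)$ is the least size of a Boolean circuit that evaluates $f$ to within $\epsilon$ at points of $2K$ given to $\lceil\log_2(1/\epsilon)\rceil$ binary places.

Throughout, $0<\epsilon\le1$.

### 4.2. From linear programs to graphs

**Theorem 4.1.** *There is a constant $c$ such that every smooth $f$ satisfies*

$$R_{\rm sq}(f,\epsilon)\le\operatorname{poly}\big(n,\ 1/\epsilon,\ \mathrm{xc}(f,(\epsilon/2n)^c)\big).$$

The idea is to put a solver for the linear program inside the graph. Its nodes have adjoints of both signs, but these are tiny, because the objective is stationary at the solution. Correcting their signs costs a factor exponential in the size of the solver. Newton's method converges doubly exponentially, which pays for the correction.

To make this precise, call a squaring graph *$P$-tame* if it has at most $P$ inputs and nodes, and all its weights, inputs and node values have magnitude at most $2^P$. Call a function *$P$-good* if it is computed by a $P$-tame graph and is also a $C^2$ limit of functions computed by real $\sigma$-graphs of size at most $P$. Good functions are convex. Taking $\sigma$ to be the square covers squaring graphs.

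**Lemma 4.2.** *Suppose the first nodes of a graph form a $P$-tame graph, and their adjoints are at least $-\tau$. There are constants $0\le\eta_i\le\tau2^{\operatorname{poly}(P)}$, depending only on $\tau$ and $P$, such that adding $\sum_i\eta_iy_i$ over these nodes to the output raises their adjoints to at least $\tau$. Later adjoints are unchanged.*

**Lemma 4.3.** *Let $D\subseteq K$ be a cube of side at least $1$, and let $W$ be a polytope with at most $P$ facets. Let $F$ be $P$-good on $D\times W$, with $\nabla_w^2F\succeq2^{-P}I$. Suppose the minimizer of $F(x,\cdot)$ is always at distance at least $2^{-P}$ from $\partial W$. Then $G(x)=\min_{w\in W}F(x,w)$ is within $2^{-P}$ in $C^2(D)$ of a $\operatorname{poly}(P)$-good function.*

If only function values have to be matched, the cost is polylogarithmic in the added error.

**Lemma 4.4.** *Let $f$ be bounded by $2^N$ and $2^N$-Lipschitz on $K$, with $\mathrm{xc}(f,\delta)\le r$ for some $0\le\delta\le1$. Then $f$ is uniformly within $\delta+2^{-N}$ of a $\operatorname{poly}(n,r,N)$-good function, using squares only.*

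### 4.3. Using an inflection point

**Theorem 4.5.** *Let $\sigma$ be neither convex nor concave. There is a constant $c$ such that every smooth $f$ satisfies*

$$R_\sigma(f,\epsilon)\le\operatorname{poly}\big(n,\ 1/\epsilon,\ \mathrm{cc}(f,(\epsilon/2n)^c)\big).$$

This covers tanh, the logistic function and GELU. The graph holds the coefficients of a local model of $f$ in binary, and reloads them as $x$ moves. Each bit is stored in a $\sigma$ node, which acts as a switch.

After subtracting a tangent line, $\sigma$ is nearly flat on the convex side of its inflection point. A node resting there absorbs a large positive adjoint and passes almost nothing back. To switch off, the node moves along the concave side, where its adjoint must be negative. We arrange for this to happen only while the output is almost independent of the bit, and for the adjoint to vanish exactly at the inflection.

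## 5. Hardness for convex nonlinearities

Without an inflection point, Theorem 4.1 has a converse.

**Theorem 5.1.** *Let $f$ be $L$-Lipschitz on $K$ in the maximum norm, with $L\ge1$. Suppose a real graph of size $s$, in which each $\phi_i$ is convex or concave, is uniformly within $\epsilon$ of $f$. Then*

$$\mathrm{xc}(f,3\epsilon)=O(n+s^2L^2/\epsilon^2).$$

The idea is to relax each node to the inequality $y_i\ge\phi_i(u_i)$. The adjoints are Lagrange multipliers certifying that this relaxation is exact. Identity (2) also bounds each multiplier, so no assumption on the weights is needed.

Smooth functions have $L\le n$, so Theorems 4.1 and 5.1 together give the following.

**Corollary 5.2.** *Let $\sigma$ be convex or concave, and let $f_n$ be a family of smooth functions. Then $R_\sigma(f_n,\epsilon)\le\operatorname{poly}(n,1/\epsilon)$ if and only if $\mathrm{xc}(f_n,\epsilon)\le\operatorname{poly}(n,1/\epsilon)$.*

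The two kinds of nonlinearity can be exponentially far apart.

**Theorem 5.3.** *There is an explicit convex polynomial $f$, on symmetric $m\times m$ matrices with entries in $[-1,1]$, such that:*

1. *a squaring graph of size $\operatorname{poly}(m)$ computes $f$ exactly;*
2. *every real graph with convex or concave nonlinearities that is uniformly within $1/(6m)$ of $f$ has size $2^{\Omega(m)}$;*
3. *$R_{\tanh}(f,\epsilon)\le\operatorname{poly}(m,1/\epsilon)$.*

## 6. Practical aspects

Our constructions are existence results. Their overhead is polynomial, whereas CP is useful because its overhead is constant. They also need weights of very high precision, and in Theorem 4.5 the weights come from a limit that we do not quantify.

The lower bound concerns graphs with scalar nonlinearities that are exactly real. It shows that rewriting with squares, softplus, exponentials, logarithms and roots cannot in general deliver the variance $2H_{jj}^2$ at polynomial size. It does not say how large the excess variance must be.

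## 7. Related work

The Gauss-Newton estimator of Chapelle and Erhan (2011) is real because it discards all local curvature except that of the loss. Chen, Chou and Chang (2019) instead modify the negative local terms. Both change the matrix being estimated, while we change the graph and approximately keep the Hessian. Epperly (2025) discusses the benefit of a real square root in diagonal estimation.

Disciplined convex programming (Grant, Boyd and Ye, 2006) and input-convex networks (Amos, Xu and Kolter, 2017) ensure convexity through monotonicity at each composition. With analytic scalar nonlinearities, these rules produce real graphs. A real graph constrains only the sum over all paths from a node to the output. Other convexity conditions on graphs are studied by Klaus et al. (2022) and Gagneux et al. (2025).

The closest work is that of Hertrich and Loho (2024). They show that extension complexity lower-bounds the size of input-convex maxout networks, including approximate ones, using a relaxation that also appears in Amos et al. Their induction needs nonnegative hidden weights. Theorem 5.1 replaces it by the interpretation of adjoints as multipliers (LeCun, 1988). We know of no earlier counterpart to Theorems 4.1 and 4.5. The lower bound on linear programs behind Theorem 5.3, including the embedding of unique disjointness in semidefinite matrices, is from Braun et al. (2015).

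Several tools in the proofs have precedents. Lemma 4.2 is reminiscent of the $\epsilon$-sensitive monotone computations of Hrubeš (2020). Simulating digital algorithms by approximating arithmetic circuits goes back to Hoover (1990), and shifted grids appear in Kolmogorov (1957).

## Appendix: Proofs

We use two consequences of the chain rule without further comment. In a $P$-tame graph, all derivatives of order at most three, with respect to inputs or earlier nodes, are bounded by $2^{\operatorname{poly}(P)}$. Also, the gradient and Hessian are computed by $\operatorname{poly}(P)$-tame graphs.

### A. Proofs for Sections 2 and 3

**Proposition 2.1.** We have $w^\top S=a+\mathrm ib$, where $a,b$ are independent centered Gaussians with variances $w^\top H_\pm w$. The real part of the square is $a^2-b^2$, which gives the formula. For a coordinate vector, the formula equals $2H_{jj}^2$ exactly when $(H_+)_{jj}(H_-)_{jj}=0$. If $H\succeq0$ this means $(H_-)_{jj}=0$, and that holds for all $j$ exactly when $H_-=0$. ∎

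**Lemma 3.2.** Replace every $\phi_i$ by its tangent at $u_i$. The resulting affine graph computes the tangent plane of $g$ at $x$, and its adjoints are the constants $d_i$. Run it at $x'$, adding the $i$-th bracket of (2) to the output of node $i$. By induction its node values are $y'$, and linearity gives (2). ∎

**Proposition 3.1.** Suppose the variance is always zero. By Proposition 2.1, $d_i\,\phi_i''(u_i)\,x^\top\nabla u_i\equiv0$ for each $i$. By analyticity, one of the three factors vanishes identically.

Apply (2) with $y'$ equal to the true node values at $x'$. If one of the first two factors vanishes, the $i$-th term is zero. If the third vanishes, $u_i$ is constant along rays from the origin. Hence the right side is unchanged when $x'$ is rescaled. But the left side is $x_2'(x_1'/x_2'-x_1/x_2)^2$, which does change. A real graph would have variance $2(x^\top Hx)^2=0$, so none exists. ∎

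### B. Proofs for Section 4.2

**Lemma 4.2.** Let $A=2^{\operatorname{poly}(P)}$ bound every $|\partial y_j/\partial y_i|$. Working backwards, set $\eta_i=2\tau+A\sum_{j>i}\eta_j$. The adjoint of node $i$ increases by $\eta_i+\sum_{j>i}\eta_j\,\partial y_j/\partial y_i\ge2\tau$. ∎

We next need to run a Boolean circuit inside a graph. Let $n'$ be the least power of two exceeding $n$. For $q\ge1$ put $h=2^{-q}$ and $\gamma=h/(8n')$. For $0\le\alpha<n'$, *grid $\alpha$* consists of the half-open cubes with walls $x_i\in h(\mathbb Z+\alpha/n')$. Let $\Delta_\alpha(x)$ be the distance from $x$ to the nearest wall of grid $\alpha$. Each coordinate is closer than $4\gamma$ to the walls of at most one grid, so

$$\text{every }x\text{ has some }\alpha\text{ with }\Delta_\alpha(x)\ge4\gamma.\tag{3}$$

**Lemma B.1.** *Let $C$ be a Boolean circuit of size $t$ whose input is the index of a cell of grid $\alpha$, and let $\tau=2^{-2^\ell}$. Some $\operatorname{poly}(n,q,t,\ell)$-tame graph on $K$ computes $\chi\in[0,1]$ and a vector $b$ with entries in $[0,1]$, such that*

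$$\|b-\chi\,C(\text{cell of }x)\|_\infty\le\tau\ \text{ always},\qquad \chi\ge1-\tau\ \text{ if }\Delta_\alpha(x)\ge2\gamma .$$

*Proof.* The map $\psi(z)=3z^2-2z^3$ preserves $[0,1]$, and $\psi(1-z)=1-\psi(z)$. It multiplies the distance from $1/2$ by at least $11/8$ while that distance is at most $1/4$, and $3\psi(z)\le(3z)^2$. So by iterating $\psi$ on $1/2+z/4$ a total of $O(a+\ell')$ times, we can test the sign of any $z\in[-2,2]$ with $|z|\ge2^{-a}$, with error $2^{-2^{\ell'}}$. The result lies in $[0,1]$ even when $z$ is small.

Cosines are also available. Starting from $1-\theta^2/(2\cdot4^a)$ with $2^a\ge|\theta|$, and applying $z\mapsto2z^2-1$ a total of $a$ times, gives $\cos\theta$ to within $\theta^4/4^a$ without leaving $[-1,1]$.

The cell index in coordinate $i$ is $\lfloor\xi_i\rfloor$, where $\xi_i=(x_i+2)/h-\alpha/n'$. Its $j$-th bit is determined by the sign of $\sin(\pi\xi_i/2^j)$. When $\Delta_\alpha\ge\gamma$, this sine has magnitude at least $2^{-O(q+\log n)}$. Similarly, $\cos2\pi\xi_i$ separates coordinates within $\gamma$ of a wall from those at least $2\gamma$ away, with a gap $\Omega(n^{-2})$. Let $\chi$ be the product of these last $n$ tests.

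Feed the approximate bits to $C$, with each NAND gate written as $1-zz'$, and multiply the outputs by $\chi$ to obtain $b$. Errors at most double at each gate, so $\ell'=\ell+O(\log(nt))$ suffices when $\Delta_\alpha\ge\gamma$. When $\Delta_\alpha<\gamma$ we have $\chi\le\tau$, and the claim holds whatever the bits are. ∎

**Lemma 4.3.** Let $w^*(x)$ be the minimizer. Choose $A=2^{\operatorname{poly}(P)}\ge2^P$ so that $\nabla_w^2F$ lies between $I/A$ and $AI$ and is $A$-Lipschitz. By implicit differentiation, the first derivatives of $w^*$ and the derivatives of $G$ up to order three are at most $2^{\operatorname{poly}(P)}$. Put $\tau=2^{-2^\ell}$, with $\ell$ a large constant multiple of $P$.

*A starting point.* The ellipsoid method minimizes a convex function over a convex body to within $2^{-N}$, given approximate evaluation and membership. Its time is polynomial in $N$, the dimension, and the logarithms of the function's range and of the body's inner and outer radii (Grötschel, Lovász and Schrijver, 1988). We hardwire polynomially many digits of the data, and use strong convexity to turn accuracy in value into accuracy in position.

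Take $q=\operatorname{poly}(P)$. For each grid we then get a circuit of size $\operatorname{poly}(P)$ which maps a cell to a point $w^\alpha$ within $1/(4A^2)$ of $w^*(x)$, for all $x\in D$ in that cell. In two's complement notation a point is linear in its bits. So Lemma B.1 lets us compute, to within $\tau2^{\operatorname{poly}(P)}$,

$$\sum_\alpha\chi_\alpha w^\alpha\prod_{\alpha'<\alpha}(1-\chi_{\alpha'}).$$

By (3), the coefficients are nonnegative and have sum in $[1-\tau,1]$. The computed point is therefore within $1/(2A^2)$ of $w^*$.

*Newton's method.* At the current point $w$, start from $B=I/A$ and iterate $B\leftarrow2B-B(\nabla_w^2F)B$. Each step squares $I-B\nabla_w^2F$. After $O(\ell+\log A)$ steps this matrix has norm at most $\tau$, and $\|B\|\le A$ throughout.

Now set $w\leftarrow w-B\nabla_wF$. The scaled error $E=A^2\|w-w^*\|\le1/2$ becomes at most $\tau E+E^2/2\le\max(\tau,E^2)$. In particular, the iterates stay in $W$. After $\ell$ rounds we have a $\operatorname{poly}(P)$-tame solver computing $\hat w(x)$, with $\|\hat w-w^*\|\le\tau$.

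*Signs.* Follow the solver by any real graph sufficiently close to $F$ in $C^2$, evaluated at $(x,\hat w)$. The nodes of that graph keep their nonnegative curvatures. Since $\nabla_wF(x,w^*)=0$, the adjoints of the solver have magnitude at most $\tau2^{\operatorname{poly}(P)}$. Lemma 4.2 makes them positive, with constants $\eta_i$ that do not depend on the approximating graph.

Thus $F(x,\hat w(x))+\sum_i\eta_iy_i$ is $\operatorname{poly}(P)$-good. Its difference from $G$ has values at most $\tau2^{\operatorname{poly}(P)}$ and third derivatives at most $2^{\operatorname{poly}(P)}$. Finite differences with step $\tau^{1/3}$ bound the $C^2$ distance by $\tau^{1/3}2^{\operatorname{poly}(P)}\le2^{-P}$. ∎

**Lemma 4.4.** Put $B=2^N+1$ and cut $Q$ by $T\le B$. This adds at most one facet, which we include in $r$, and makes $|T|\le B$ on $Q$. Use the facet slacks as coordinates, each scaled to have maximum $1$. Then $Q$ is the nonnegative part of an affine subspace of $\mathbb R^r$.

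Averaging maximizers of the coordinates gives $z^0\in Q$ with all $z_i^0\ge1/r$. Parametrize the subspace as $z=z^0+Uw$, where $U$ has orthonormal columns. The ball $\|w\|\le1/r$ lies in $Q$, so the coefficients of $X$ and $T$ as functions of $w$ are at most $rB$.

Let $\mu=2^{-N}/(16B^2nr)$, and let $m$ be a power of two with $4\ln(4/\mu)\le m\mu\le8\ln(4/\mu)$. Define

$$F(x,w)=T(z)+\mu^{-1}\|X(z)-x\|^2+\mu\|w\|^2+\mu\sum_i(2z_i-1)^m$$

on $W=\{w:|2z_i-1|\le1+\mu\text{ for all }i\}$, computing the powers by repeated squaring. Every adjoint is a positive constant times a product of squares, so the graph is real. It is $\operatorname{poly}(n,r,N)$-tame, because $(1+\mu)^m\le(4/\mu)^8$.

An optimal point of the linear program shows that $\min_wF\le f(x)+\delta+2r\mu$. For a lower bound, take any $w\in W$. The point $z'=(z+r\mu z^0)/(1+r\mu)$ lies in $Q$, and $z-z'=r\mu(z'-z^0)$. Since $T(z')\ge f(X(z'))-\delta$,

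$$T(z)\ge f(x)-\delta-B\|X(z)-x\|-4B\sqrt n\,r\mu .$$

The first two terms of $F$ therefore sum to at least $f(x)-\delta-B^2\mu/4-4B\sqrt n\,r\mu$. Hence $|\min_wF-f|\le\delta+2^{-N-2}$.

The same bounds give $\mu(2z_i-1)^m\le4$ at the minimizer. Thus $|2z_i-1|\le1+\mu/2$ there, and the minimizer is at distance at least $\mu/4$ from $\partial W$. Lemma 4.3 finishes the proof. ∎

It remains to pass from values to Hessians.

**Lemma B.2.** *There is a constant $c_0$ with the following property. If a smooth $f$ is uniformly within $\delta=(\epsilon/2n)^{c_0}$ of a $P$-good function $g$ on $K$, then $R_\sigma(f,\epsilon)\le\operatorname{poly}(P,n,1/\epsilon)$.*

*Proof.* Let $\rho$ be a small constant multiple of $\epsilon/n$. On $(1-\rho)K$ put

$$G(x)=\min_{w\in K}\ g(w)+(n/\delta)\|w-x\|^2 .$$

Since $f$ is $\sqrt n$-Lipschitz, comparison with $w=x$ shows that the minimizer is within $2\delta/\sqrt n\le\rho/2$ of $x$. So Lemma 4.3 applies. We also have $|G-f|\le2\delta$, $\|\nabla G\|\le4\sqrt n$ and $0\preceq\nabla^2G\preceq(2n/\delta)I$.

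Let $\xi$ have independent coordinates with a fixed $C^\infty$ density supported in $[-1,1]$, and put $x_\xi=(1-2\rho)x+\rho\xi$. Moving the derivatives onto the density shows that $\mathbb E(G-f)(x_\xi)$ has $C^2$ norm $O(\delta/\rho^2)$. By smoothness, $\mathbb Ef(x_\xi)$ is within $O(n\rho)$ of $f$ in $C^2$.

The derivatives of $G$ up to order two are bounded by $\operatorname{poly}(n,1/\epsilon)$, and they are $2^{\operatorname{poly}(P,n,1/\epsilon)}$-Lipschitz. By Hoeffding's inequality and a union bound over a net, some average of $\operatorname{poly}(P,n,1/\epsilon)$ functions $G(x_\xi)$ is within $\epsilon/4$ of the expectation in $C^2$. Replace each copy of $G$ by a real graph from Lemma 4.3. An average of real graphs is real. ∎

**Theorem 4.1** follows from Lemmas 4.4 and B.2, with $c=c_0+1$. ∎

### C. Proof of Theorem 4.5

Let $\varepsilon\le1$ be a power of two. We construct a good function uniformly within $O(n\varepsilon)$ of $f$. Lemma B.2 then gives the theorem, on taking $\varepsilon$ polynomially small in $\epsilon/n$. In this proof, "polynomial" means polynomial in $n$, $1/\varepsilon$ and $\mathrm{cc}(f,\delta)$, where $\delta$ is a sufficiently high power of $\varepsilon/2n$.

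Since $\sigma''$ changes sign, there are a point $a_0$, a constant $a_1\ne0$ and an odd $k\ge3$ such that

$$\rho_\kappa(t)=\frac{\sigma(a_0+\kappa t)-\sigma(a_0)-\kappa\sigma'(a_0)t}{a_1\kappa^k}=t^k\big(1+O(\kappa t)\big).$$

This costs one $\sigma$ node. As $\kappa\to0^+$, on $[-1,1]$ we have $\rho_\kappa\to t^k$ in $C^2$ and $\rho_\kappa(t)/t\to t^{k-1}$ uniformly. For small $\kappa$, the function $\rho_\kappa''(t)$ has the sign of $t$.

**Step 1: local models.** Use the grids of Appendix B, and put $\mu=\varepsilon\gamma^2$ and $\bar f=f+\varepsilon\|x\|^2$. Choose $q=O(\log(2n/\varepsilon))$ so that $n^3h^3\le\mu$.

Let $\bar x$ be the center of a cell meeting $K$. Finite differences give the gradient and Hessian of $f$ at $\bar x$ to within $O(\delta^{1/3})$ entrywise. Add $O(n\delta^{1/3})I$ to the Hessian and take an approximate Cholesky factor. This gives a quadratic $f_{\bar x}$, written as an affine function plus $n$ squares of affine functions, which is within $\mu/2$ of $f$ on the cell. With $a=h/2-4\gamma$, define

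$$m_{\bar x}(x)=f_{\bar x}(x)+\varepsilon\|x\|^2-\varepsilon\sum_i\big(|x_i-\bar x_i|-a\big)_+^2 .$$

The function $z^2-(|z|-a)_+^2$ is even and convex. Splitting it and the squares into their two monotone halves gives

$$m_{\bar x}=l_0+\sum_{j=1}^{4n}\theta_j(l_j).$$

Here the $\theta_j$ are fixed convex nondecreasing functions. The $l_j$ are affine, and their coefficients have $O(\log(2n/\varepsilon))$ binary digits, computed from the cell by a circuit of polynomial size.

**Step 2: one linear program for all the models.** Write each $l_j$ as a combination of the functions $\xi\in\{1,x_1+2,\dots,x_n+2\}$, which take values in $[1,3]$. Write each coefficient as $-A+\sum_e2^e\beta_e$, with $A$ fixed and bits $\beta_e$. Replace each product $\beta_e\xi$ by

$$\big(\xi-6(1-\beta_e)\big)_+ .$$

This is correct for $\beta_e\in\{0,1\}$, and it vanishes for $\beta_e\le1/2$. Also replace the $\theta_j$ by piecewise linear interpolants with polynomially many pieces and total error at most $\mu/2$.

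We obtain a function $V_0(x,\beta)$ that is jointly convex and nondecreasing in $\beta$. Give each grid its own block $\beta^\alpha$ of variables, ranging over $[-2,2]$, and set

$$V(x,\beta)=\max_\alpha V_0(x,\beta^\alpha).$$

These functions have a polynomial Lipschitz constant $L\ge1$ in the maximum norm. All the compositions are monotone, so one bounded epigraph variable per piecewise linear operation shows that $\mathrm{xc}(V,0)$ is polynomial, after rescaling the box to a cube.

Let $\beta^*(x)$ consist of the correct bits for the cells containing $x$. By construction,

$$V_0(x,\beta^{*\alpha})\ \begin{cases}\le\bar f+\mu&\text{always},\\ \ge\bar f-\mu&\text{if }\Delta_\alpha\ge4\gamma,\\ \le\bar f-3\mu&\text{if }\Delta_\alpha<2\gamma.\end{cases}\tag{4}$$

**Step 3: loading the bits.** Apply Lemma B.1 to the circuits of Step 1, with $\tau=2^{-2^\ell}$, to get outputs $b_j(x)$. Put

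$$\omega=\sqrt\tau,\qquad t_j=b_j-1+\omega,\qquad\beta_j(x)=1+t_j^k .$$

The graph computing these quantities is $P_0$-tame, where $P_0$ is polynomial in our parameters and in $\ell$. We can therefore take $2^\ell$ to be a polynomial so large that $\omega L2^{\operatorname{poly}(P_0)}\le\mu$ for each of the fixed polynomials arising below. In particular $4kL\omega\le\mu$.

We always have $0\le\beta_j\le\beta_j^*+2k\omega$. If the grid of bit $j$ has $\Delta_\alpha\ge2\gamma$, then also $|\beta_j-\beta_j^*|\le2k\omega$. By (3) and (4), $|V(x,\beta(x))-\bar f|\le2\mu$.

Let $\zeta=\mu/L$. Lemma 4.4 gives a function $\tilde V$, good with a polynomial parameter, within $\tau\zeta/2$ of $V$. Put $\lambda_j(x)=\partial_{\beta_j}\tilde V(x,\beta(x))$. We claim that

$$-\tau\le\lambda_j\le L+\tau,\qquad\text{and either }\ b_j\ge1-2\tau\ \text{ or }\ \lambda_j\le\tau.\tag{5}$$

Since $\tilde V$ is convex, $\lambda_j$ lies between its backward and forward difference quotients with step $\zeta$. These are within $\tau$ of the quotients of $V$, which proves the first part.

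For the second part, suppose $b_j<1-2\tau$. It suffices to show that raising $\beta_j$ by $\zeta$ leaves $V$ unchanged. By Lemma B.1, one of two cases holds.

- If $\beta_j^*=0$, then $\beta_j+\zeta\le1/2$, and the term containing $\beta_j$ stays zero.
- If the grid of bit $j$ has $\Delta_\alpha<2\gamma$, then after the change its model is at most $\bar f-2\mu+2kL\omega$. Another grid has a model of at least $\bar f-\mu-2kL\omega$, so the maximum is unchanged.

**Step 4: the switches.** For a small $\nu>0$, build a graph in three squaring stages.

- Stage I computes $t_j$ and $t_j^{k-1}$.
- Stage II computes $\lambda_j(x)$, using the tame graph of $\tilde V$.
- Stage III computes $w_j=t_jp_j$, where $p_j=t_j^{k-1}-\nu(\lambda_j+2\tau)/\omega$.

The output is

$$\tilde V(x,\mathbf 1+w)+\frac1{2\nu}\sum_j\big(\rho(t_j)-w_j\big)^2,\tag{6}$$

where for the moment $\rho(t)=t^k$. The derivative of (6) with respect to $\rho(t_j)$ is

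$$e_j=\frac{\rho(t_j)-w_j}{\nu}=\frac{t_j(\lambda_j+2\tau)}{\omega}.$$

As $\nu\to0$, the output tends to $\tilde V(x,\beta(x))$ in $C^2$. The partial derivatives of (6) with respect to $w_j$ and $t_j$ tend uniformly to

$$\lambda_j-e_j\qquad\text{and}\qquad k\,t_j^{k-1}e_j .$$

Both are $O(L\omega)$, by (5). Indeed, if $b_j\ge1-2\tau$ then $t_j/\omega\in[1-2\omega,1]$. Otherwise $|\lambda_j|\le\tau$ and $|e_j|\le3\omega$.

At $\nu=0$, Stage II is disconnected from Stage III, and Stages I and III form a $\operatorname{poly}(P_0)$-tame graph. Their adjoints therefore have limits of magnitude at most $\omega L2^{\operatorname{poly}(P_0)}$. This bound does not involve the size of the graph for $\tilde V$. Lemma 4.2 supplies a term $\sum_i\eta_iy_i$, with constants independent of $\nu$ and limiting value at most $\mu$, which makes these limits positive.

The adjoints in Stage II are $O(\nu)$. So all adjoints in the three stages are now at least $-o(1)$, while the tameness of the three stages is bounded independently of $\nu$. A second use of Lemma 4.2 makes them all strictly positive, and changes the output by $o(1)$ in $C^2$.

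Now fix $\nu$. In (6), replace $\tilde V$ by a real graph close to it in $C^2$, and replace $\rho$ by $\rho_\kappa$. If these changes are small enough, the adjoints in the three stages stay positive. The graph for $\tilde V$ is real, and the squares in (6) have adjoint $1/(2\nu)$.

Only the $\sigma$ nodes remain. The curvature of the $j$-th one is

$$\frac{\rho_\kappa''(t_j)}{\kappa^2}\cdot\frac{t_j}{\nu}\left(\frac{\rho_\kappa(t_j)}{t_j}-p_j\right).$$

By (5), $t_j^{k-1}-p_j\ge\nu\omega>0$, so the bracket is positive for small $\kappa$. Also $t_j\rho_\kappa''(t_j)\ge0$. The graph is therefore real.

Its size is polynomial and independent of $\nu$ and $\kappa$. Hence the limit $\tilde V(x,\beta(x))+\sum_i\eta_iy_i$ is good with a polynomial parameter, and it is within $n\varepsilon+O(\mu)$ of $f$. ∎

### D. Proofs for Section 5

**Theorem 5.1.** Negate each concave $\phi_i$ together with its outgoing weights. Replace by its tangent line any node for which $\phi_i$ is affine or $u_i$ is constant. For the remaining nodes $\phi_i''(u_i)>0$ on a dense subset of $K$, so $d_i\ge0$ everywhere.

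Put $\gamma=\epsilon/(2L)$. The convex function $g$ varies by at most $4L$ on $K$. For $x\in(1-\gamma)K$ and $x'\in K$, the point $x-\frac\gamma2(x'-x)$ lies in $K$. Convexity then gives $-\nabla g(x)^\top(x'-x)\le8L/\gamma$. So when $y'$ consists of the true node values at $x'$, the left side of (2) is at most $B=24L^2/\epsilon$. Every term on the right is nonnegative, and hence is also at most $B$.

Let $I_i=u_i(K)$, and let $h_i$ be the largest gap between $\phi_i$ and its chord over $I_i$. The chord minus any tangent is affine and reaches at least $h_i$, so it is at least $h_i$ at an endpoint. At an endpoint the chord equals $\phi_i$. Choosing $x'$ to attain that endpoint gives

$$d_i(x)\,h_i\le B\qquad\text{for all }x\in(1-\gamma)K.$$

Let $\delta=\epsilon/(sB)$. Interpolate $\phi_i$ linearly between the points where its gap to the chord is a multiple of $\delta h_i$, and subtract $\delta h_i$. This gives a convex function $\hat\phi_i$ with $O(1/\delta)$ pieces and $\phi_i-\delta h_i\le\hat\phi_i\le\phi_i$. Let $Q$ be the set of $(x,y)$ satisfying

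$$x\in(1-\gamma)K,\qquad u_i(x,y)\in I_i,\qquad\hat\phi_i(u_i(x,y))\le y_i\le\max_{I_i}\phi_i .$$

This polytope has $O(n+s/\delta)=O(n+s^2L^2/\epsilon^2)$ facets.

For each $x$ the true node values are feasible, so the minimum of $o$ is at most $g(x)$. For any feasible $(x,y')$, identity (2) with $x'=x$ gives

$$o(x,y')-g(x)\ge-\sum_id_i\,\delta h_i\ge-\epsilon .$$

Taking $T=o$ and $X=x/(1-\gamma)$, the total error is at most $2\epsilon+L\gamma\le3\epsilon$. ∎

**Theorem 5.3.** Let $\theta$ be the Bernstein polynomial of degree $144m^6$ for $z\mapsto z_+$ on $[-2m,2m]$. It is convex there, and its error is at most $2m/\sqrt{144m^6}=1/(6m^2)$. Put $f(Z)=\operatorname{tr}\theta(Z)$. This is convex on $2K$, and it is within $1/(6m)$ of $\operatorname{tr}Z_+$, the sum of the positive eigenvalues.

Repeated matrix multiplication proves the first claim. By Markov's inequality for polynomials, $f/\operatorname{poly}(m)$ is smooth. It can be evaluated in polynomial time, so Theorem 4.5 proves the third claim.

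For the second, take such a graph of size $s$. It is within $1/(3m)$ of $\operatorname{tr}Z_+$, which is $m^2$-Lipschitz. Theorem 5.1 gives a polytope $Q$ with $r=O(s^2m^6)$ facets that represents $\operatorname{tr}Z_+$ to within $1/m$. For $a,b\in\{0,1\}^{m-1}$ define

$$Z_a=-\binom{-1}{a}\binom{-1}{a}^{\!\top},\qquad Y_b=\frac1m\binom1b\binom1b^{\!\top}.$$

Since $0\preceq Y_b\preceq I$, the affine function $T-\langle Y_b,X\rangle+1/m$ is nonnegative on $Q$. Since $Z_a\preceq0$, there is $z_a\in Q$ with $X(z_a)=Z_a$ and $|T(z_a)|\le1/m$.

By Farkas' lemma, the matrix of values of these functions at these points has nonnegative rank at most $r+1$. Add the nonnegative rank-one matrix with entries $1/m-T(z_a)$, and multiply by $m$. The result is

$$(1-a^\top b)^2+2,$$

and its nonnegative rank is at most $r+2$. Braun et al. (2015, Section 3) prove that, for any fixed $\rho\ge1$, a nonnegative matrix equal to $\rho$ when $a^\top b=0$ and to $\rho-1$ when $a^\top b=1$ has nonnegative rank $2^{\Omega(m)}$. Taking $\rho=3$ gives $s=2^{\Omega(m)}$. ∎
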